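# Tight Lower Bounds for Realizing Neighbor-Preserving Differential Obliviousness with a Private Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhao, Chan, and Shi (ITCS'24) proved advanced composition for neighbor-preserving differential obliviousness (NPDO) through a structure theorem. On each *pair* of neighboring inputs, an NPDO algorithm behaves like a differentially private (DP) seed followed by a deterministic map that preserves neighbors. If one seed and one map served *all* inputs, even with some loss, NPDO would reduce to the classical calculus of DP and stable transformations.

We show that this strengthening fails by a linear factor. We construct a $(0,0)$-NPDO algorithm on databases in $[q]^n$ whose input and output both consist of $n$ rows of polylogarithmic length. In any realization with an $(\epsilon,\delta)$-DP seed, some single-row change of the input changes at least $((1-\delta)^2/2-o(1))n$ output rows in expectation. This holds up to a privacy budget $\epsilon=(1-o(1))\ln q$. Both the leading constant and the threshold $\ln q$ are optimal. The algorithm is a non-uniform circuit of quasi-polynomial size, and a variant with output rows of $n^{0.01}$ bits has polynomial size.

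When output rows may be long, we determine the whole tradeoff for exact realizations with pure DP seeds. The worst case over $(0,0)$-NPDO algorithms is $\Theta(1+n\min\{1,qe^{-\epsilon}\})$ changed rows in expectation, for all $n$, $q$, and $\epsilon$.

## 1 Introduction

Differential obliviousness (DO), due to Chan, Chung, Maggs, and Shi [CCMS19], asks that the adversary's view of a computation, such as its memory accesses, be differentially private. The output remains hidden and is often passed to another algorithm. To support such pipelines, Zhou, Shi, Chan, and Maimon [ZSCM23] strengthened DO so that it also constrains the output.

In this paper, inputs and outputs are tables, $d_H$ counts the rows in which two tables differ, and $x\sim x'$ means $d_H(x,x')\le1$. We write $\mathsf{Exec}^{\mathsf M}(x)$ for the random pair (view, output).

**Definition 1.1 (NPDO [ZSCM23]).** *An algorithm $\mathsf M$ is $(\epsilon,\delta)$-NPDO if, for all $x\sim x'$ and all sets $S$,*
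$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]+\delta,$$
*where $\mathcal N(S)=\{(v,y'):(v,y)\in S\text{ for some }y\sim y'\}$.*

**Private seeds and stable maps.** There is a familiar way to build such an algorithm. First compute a DP summary of the input, such as noisy lengths, and let it determine the view. Then compute the output by a map that is *stable* [McS09], meaning that it sends neighbors to nearby tables. Programs that alternate stable maps with DP measurements also have this form, with all the measured values as the summary.

**Definition 1.2 (Realization).** *A realization of $\mathsf M$ consists of a randomized seed algorithm $R$ and deterministic maps $V$ and $F$.*

- *It has* error $\beta$ *if, for every $x$ and $r\leftarrow R(x)$, the pair $(V(r),F(x,r))$ is within total variation distance $\beta$ of $\mathsf{Exec}^{\mathsf M}(x)$. It is* exact *if $\beta=0$.*
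- *Its* stretch *is $\max_{x\sim x'}\mathbb E_{r\leftarrow R(x)}\,d_H(F(x,r),F(x',r))$.*

We place no limit on the length of the seed or on the running time. Since stretch is an expectation, lower bounds on it also apply to worst-case stability.

**NPDO is realizable on every pair.** The main step in the advanced composition theorem of Zhou, Zhao, Chan, and Shi [ZZCS24] is the equivalence of NPDO with *symmetric NPDO* (Theorem 2.1 below). In our terms, it says that an $(\epsilon,\delta)$-NPDO algorithm restricted to two neighboring inputs has an exact realization with an $(\epsilon,\delta)$-DP seed and stretch at most 1. The seed lists the view and both outputs.

**Question 1: one seed for all inputs?** That seed depends on the pair. A version for all inputs at once would be a normal form for NPDO. It would let a designer, or a verification tool, work with DP mechanisms and stable maps alone.

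> *Does every NPDO algorithm have a realization with a private seed and small stretch?*

**Question 2: trading privacy for stretch.** A seed that contains the whole input gives stretch zero, so the two parameters compete.

> *How much must the seed reveal before the stretch becomes small?*

### 1.1 Main Result 1: A Sharp Linear Lower Bound with Short Rows

The answer to Question 1 is negative, even for algorithms with no privacy loss.

**Theorem 1.3 (Lower bound).** *Let $n$ be sufficiently large, let $2\le k\le\log n$ be an integer, and let $q\ge n^{10k}$ be a power of two. There is a $(0,0)$-NPDO algorithm $\mathsf M$ on $[q]^n$ with the following properties.*

1. *It is computed by a randomized circuit of size $\mathrm{poly}(q)$, and it outputs $n$ rows of at most $(n^{1/k}\log n)^{O(1)}\log q$ bits each.*
2. *Suppose $\epsilon\le\ln q-10k\ln n$ and $\beta+\delta\le1$. Every realization of $\mathsf M$ with an $(\epsilon,\delta)$-DP seed and error $\beta$ has stretch at least*
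$$\left(\frac{(1-\beta-\delta)^2}{2}-\frac3{\log n}\right)n.$$

Taking $k=\lfloor\log n\rfloor$ and $\log q=\lceil\log^3n\rceil$ gives polylogarithmic rows and allows $\epsilon=(1-O(1/\log n))\ln q$. For any constant $c>0$, a large constant $k$ and a suitable $q=\mathrm{poly}(n)$ give polynomial size and rows of at most $n^c$ bits, and allow $\epsilon=(1-c)\ln q$.

To see the effect on privacy accounting, follow $\mathsf M$ by an $\epsilon'$-DO algorithm. NPDO composition certifies a loss of $\epsilon'$. An analysis through stability and group privacy, with parameters as above and $\beta+\delta\le1/2$, charges $\Omega(n\epsilon')$ however $\mathsf M$ is reimplemented.

For exact realizations, the bound is asymptotically attained. Moreover, the threshold on $\epsilon$ cannot be raised much by choosing a different algorithm.

**Theorem 1.4 (Matching upper bounds).**

1. *For every $\delta\in[0,1]$, the algorithm of Theorem 1.3 has an exact realization with a $(0,\delta)$-DP seed and stretch at most $(1-\delta)^2n/2+1$.*
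2. *Let $0<\eta<1$. Every $(\epsilon_0,\delta_0)$-NPDO algorithm on $[q]^n$ with $m$ output rows and finite view and output spaces has an exact realization with an $(\epsilon_0+\ln(nq/\eta),\,\delta_0+\eta)$-DP seed and stretch at most $1+\eta m$.*

Thus, for our algorithm, increasing $\epsilon$ gains nothing to leading order until $\epsilon$ approaches $\ln q$. At that budget, a DP seed can publish a constant fraction of the database.

**Challenges and technical highlight.** By the theorem of [ZZCS24], no argument about two inputs can prove Theorem 1.3. We use cycles of inputs, through a connection with Bell's theorem. Suppose rows $i$ and $j$ hold secret shares of a function of $(x_i,x_j)$. Either share can absorb a change, so this operation is $(0,0)$-NPDO. A deterministic map, however, must decide which row absorbs it.

Doing this for all pairs requires rows of $\Omega(n)$ bits. Doing it along a graph of degree $d$ gives stretch only $O(d)$. To obtain stretch far larger than the row length, we iterate, feeding the rows of one round into the next. This raises two difficulties.

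1. *The realization chooses the inputs of later rounds.* These inputs can be arbitrarily correlated with each other and with the seed, so the usual value of a nonlocal game does not apply. We use a game whose constraint graph has no small dense subgraph. Under any input distribution, it forces one of the two rows to inherit *all* the dependencies of the other, with high probability.
2. *The realization chooses who inherits.* It may choose differently in each round and try to steer all dependencies into a few rows. Using flows on an expander, we show that about half of all possible dependencies arise regardless.

### 1.2 Main Result 2: The Full Tradeoff for Pure Seeds

If output rows may be long, we can answer Question 2 up to constant factors.

**Theorem 1.5 (Privacy versus stretch).** *Let $n,q\ge2$, $\epsilon\ge0$, and $\tau=\min\{1,(q-1)e^{-\epsilon}\}$. Consider exact realizations with an $(\epsilon,0)$-DP seed.*

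1. *Every $(0,0)$-NPDO algorithm on $[q]^n$ with finite view and output spaces has one with stretch at most $1+2n\tau$.*
2. *For an explicit $(0,0)$-NPDO algorithm with $n$ output rows of $O(nq^2)$ bits, every such realization has stretch at least $1+(n-1)\tau/64$.*

Our examples are built for the purpose. We do not know whether natural database operators behave this way, or whether Theorem 1.3 holds with polylogarithmic rows and polynomial size simultaneously.

### 1.3 Additional Related Work

**Refinements.** Chan and Xue [CX24] improved the structure theorem of [ZZCS24] by finding one refinement pair that is optimal for all divergences satisfying data processing. Barthe et al. [BEH+17] proved a related characterization of approximate liftings. These results concern two distributions. Our results show that the uniformity available over divergences is not available over inputs.

**Shared randomness.** When $\epsilon=\delta=0$, an exact realization is a simultaneous coupling of all the output distributions. Such couplings are studied in [KT02, LA19]. Kumabe and Yoshida [KY23] distinguish sensitivity in earth mover's distance from sensitivity under shared randomness. Large lower bounds for simultaneous couplings follow from the non-embeddability of earth mover's distance into $L_1$ [KN06, LA19]. That method gives nothing here, because the earth mover's distance between our output distributions is exactly $d_H(x,x')$. It also does not address seeds that depend on the input.

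**Nonlocality.** Our two-row gadgets are variants of the Popescu–Rohrlich box [PR94], and the four-input argument in Section 5 is that of [CHSH69]. A private seed corresponds to *measurement dependence*, under which nonlocality is known to persist [PRB+14, SBB22].

The closest construction is the iterated CHSH and GHZ problem of Balliu et al. [BBC+24], in which outputs of earlier games become inputs of later ones. They bound the number of distributed rounds, that is, how far information must travel. We bound how many outputs each input must influence, in the presence of a seed correlated with the input.

Lemma 4.3 is in the spirit of approximate sorting in one round [AA88, AKSS89]. Here the orientations may contain cycles and change from round to round.

## 2 Preliminaries

All input, view, and output spaces are finite, and $\log$ has base 2. Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all $S$. A seed is $(\epsilon,\delta)$-DP if $R(x)$ and $R(x')$ are $(\epsilon,\delta)$-close whenever $x\sim x'$. We may assume that the seed has finite range, by replacing $r$ with $(V(r),F(\cdot,r))$.

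The next theorem is used only for upper bounds.

**Theorem 2.1 ([ZZCS24, Theorem 3.4]).** *An algorithm $\mathsf M$ is $(\epsilon,\delta)$-NPDO if and only if, for every $x\sim x'$, there are $(\epsilon,\delta)$-close distributions $W^{x,x'}$ and $U^{x,x'}$ on triples $(v,y,y')$ with $y\sim y'$ such that*

- *under $W^{x,x'}$, the pair $(v,y)$ has law $\mathsf{Exec}^{\mathsf M}(x)$;*
- *under $U^{x,x'}$, the pair $(v,y')$ has law $\mathsf{Exec}^{\mathsf M}(x')$.*

Let $J$ be the $n\times n$ matrix with all entries $1/n$. The following fact is obtained by taking a power of the random-walk matrix of a constant-degree expander (see, e.g., [Fri08]).

**Fact 2.2.** *For all sufficiently large $n$ and all $0<\sigma\le1/2$, there is a symmetric doubly stochastic $n\times n$ matrix $B$ with spectral norm $\|B-J\|\le\sigma$ and at most $\sigma^{-O(1)}$ nonzero entries per row.*

## 3 The Hard Algorithm

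Fix $n,k,q$ as in Theorem 1.3, and set
$$\gamma=\frac1{\log^2n},\qquad \sigma=\frac{n^{-1/k}}{9\log^3n}.$$
Take $B$ from Fact 2.2. Let $G$ be the graph on $[n]$ whose edges are the pairs $i\ne j$ with $B_{ij}>0$. Its maximum degree $d$ satisfies $d\le n$ and $d\le(n^{1/k}\log n)^{O(1)}$. Set
$$T=16q^4,\qquad h=dk+1,\qquad \Sigma=[T]^h,\qquad \lambda=4(h+3).$$

### 3.1 A Game with No Small Dense Subgraph

Let $(\pi_{u,v})_{u,v\in\Sigma}$ be a family of permutations of $[T]$. Its *constraint graph* $\Gamma$ is bipartite, with a copy of $\Sigma\times[T]$ on each side. The left vertex $(u,y)$ is adjacent to the right vertex $(v,z)$ when $z=\pi_{u,v}(y)$.

**Lemma 3.1.** *There is a family, computable by a circuit of size $\mathrm{poly}(q)$, with the following property. In any set of at most $q^2$ edges of $\Gamma$, each edge can be assigned to one of its endpoints so that every vertex receives fewer than $\lambda$ edges.*

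*Proof.* Take the smallest binary field of size at least $\max\{|\Sigma|^2,T!\}$, and a random polynomial of degree less than $q^2$ over it. Evaluate the polynomial at an encoding of $(u,v)$, read the value as an integer, and reduce it modulo $T!$. Let $\pi_{u,v}$ be the permutation with this index. This computation has size $\mathrm{poly}(q)$.

The permutations are $q^2$-wise independent, and each takes any given value with probability at most $2/T!$. Hence $\ell$ prescribed values of one permutation, where $1\le\ell\le q^2$, occur with probability at most $2(T-q^2)^{-\ell}\le(4/T)^\ell$. It follows that any $E\le q^2$ prescribed edges are all present with probability at most $(4/T)^E$.

Suppose some subgraph has at most $q^2$ edges, $\nu\ge1$ vertices, and minimum degree at least $\lambda$. Then it contains $E=\lambda\nu/2\le q^2$ edges, and in particular $\nu\le q^2$. There are at most $(2T^{h+1})^\nu$ choices for the vertices, and at most
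$$\binom{\nu^2}{E}\le(2e\nu/\lambda)^E\le q^{2E}$$
choices for these edges. Since $4q^2/T=T^{-1/2}$, such a subgraph exists with probability at most
$$\sum_{\nu\ge1}\left(2T^{h+1-\lambda/4}\right)^\nu=\sum_{\nu\ge1}(2/T^2)^\nu<1.$$

Fix a family with no such subgraph. Given at most $q^2$ edges, repeatedly delete a vertex of degree less than $\lambda$ and assign its remaining edges to it. ∎

### 3.2 Iterating the Game

On input $x$, the algorithm $\mathsf M$ proceeds as follows.

- Set $u_i^0=x_i$ for each $i\in[n]$.
- For $t=1,\dots,k$:
  - For each edge $\{i,j\}$ of $G$ with $i<j$, draw a fresh uniform $y\in[T]$. Give the label $y$ to $i$ and the label $z=\pi_{u_i^{t-1},u_j^{t-1}}(y)$ to $j$.
  - Form $u_i^t$ by appending the labels just given to $i$, in a fixed order, to $u_i^{t-1}$.
- Output $(u_1^k,\dots,u_n^k)$.

Rows are padded to length $h$ when used as subscripts. Each output row has at most $h\log T$ bits, which gives item 1 of Theorem 1.3. Since $\mathsf M$ is a circuit, its access pattern is constant.

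**Lemma 3.2.** *If $x$ and $x'$ differ only in row $a$, then the outputs on $x$ and $x'$ can be coupled so that they differ only in row $a$. In particular, $\mathsf M$ is $(0,0)$-NPDO.*

*Proof.* Because $\pi_{u,v}$ is a bijection, we may draw the label of either endpoint uniformly and compute the other from it. On an edge at $a$, draw the label of the other endpoint and use it in both executions. On all remaining edges, use the same coins. By induction on $t$, all rows other than $a$ agree. Under this coupling, $\mathsf{Exec}^{\mathsf M}(x)\in S$ implies $\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)$. ∎

## 4 Lower Bound for Private Seeds

**Proof roadmap.** We define the set of inputs on which each row depends after each round. Privacy of the seed makes each row start out depending on its own input, except with probability about $\delta$. The game then forces dependencies to cross every edge in some direction. Finally, expansion spreads them.

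Fix a realization as in Theorem 1.3. Let $X$ be uniform on $[q]^n$, and let $r\leftarrow R(X)$. All probabilities in this section are over $(X,r)$. Write $X^{a\to1}$ for $X$ with row $a$ replaced by 1.

From now on, $u_i^t$ denotes the prefix of row $i$ of $F(X,r)$ corresponding to rounds $0,\dots,t$. Call the outcome *valid* if $F(X,r)$ is a possible output of $\mathsf M$ on $X$. The only consequence of the error bound that we use is $\Pr[\text{valid}]\ge1-\beta$.

### 4.1 Dependency Sets

Let $\Lambda_a=(r,(X_c)_{c\ne a})$ and $L_t=n^{6(k+1-t)}$. Define
$$p_{i,a}^t(w)=\Pr[u_i^t=w\mid\Lambda_a],\qquad D_i^t=\{a\in[n]:p_{i,a}^t(u_i^t)\le1/L_t\}.$$
Thus $a\in D_i^t$ when the actual value of $u_i^t$ is hard to predict from the seed and all inputs other than $X_a$. Since $u_i^t$ determines $u_i^{t-1}$ and $L_t<L_{t-1}$, we have $D_i^{t-1}\subseteq D_i^t$.

**Lemma 4.1.** *For every $i$, $\Pr[\text{valid and }i\notin D_i^0]\le\delta+1/n$.*

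*Proof.* Let $H(\Lambda_i)=\{w:p_{i,i}^0(w)>1/L_0\}$, and let $H$ be empty on arguments of probability zero. This list has fewer than $L_0$ elements. On the event in question, $X_i=u_i^0$ belongs to it.

If the seed were drawn from $R(X^{i\to1})$ instead, the list would be independent of $X_i$. Applying DP for each fixed value of $X$ therefore bounds the probability by $e^\epsilon L_0/q+\delta$. Finally, $e^\epsilon L_0/q\le n^{6k+6-10k}\le1/n$. ∎

**Lemma 4.2 (One endpoint inherits everything).** *Except with probability $8k^2/n$, if the outcome is valid, then for every $t\in[k]$ and every edge $\{i,j\}$ of $G$,*
$$D_i^{t-1}\subseteq D_j^t\quad\text{or}\quad D_j^{t-1}\subseteq D_i^t.\tag{1}$$

*Proof.* If (1) fails, there are indices
$$a\in D_i^{t-1}\setminus D_j^t,\qquad b\in D_j^{t-1}\setminus D_i^t.\tag{2}$$
They are distinct, because $b\in D_j^t$. Fix $t$, an edge with $i<j$, and indices $a\ne b$. Let $Z$ be the event that the outcome is valid and (2) holds.

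Condition on $r$ and on all inputs other than $X_a$ and $X_b$. At most $q^2$ outcomes remain. Each outcome in $Z$ gives an edge of $\Gamma$ between $(u_i^{t-1},y)$ and $(u_j^{t-1},z)$, where $y,z$ are the labels of $\{i,j\}$ in round $t$. Assign these edges to endpoints by Lemma 3.1. This splits $Z$ into $Z_{\rm left}$ and $Z_{\rm right}$, according to the side that receives the edge.

To bound $Z_{\rm left}$, condition further on $X_a$, so that the conditioning is exactly $\Lambda_b$.

- On $Z$ we have $b\notin D_i^t$. So $u_i^t$ takes one of fewer than $L_t$ values, each of which determines the left endpoint.
- Each left endpoint receives fewer than $\lambda$ edges. So $u_j^{t-1}$ takes at most $\lambda L_t$ values on $Z_{\rm left}$.
- On $Z$ we have $b\in D_j^{t-1}$. So each of these values has conditional probability at most $1/L_{t-1}$.

Hence $\Pr[Z_{\rm left}]\le\lambda L_t/L_{t-1}=\lambda/n^6$. Conditioning on $\Lambda_a$ gives the same bound for $Z_{\rm right}$. There are at most $kn^4/2$ choices of $(t,i,j,a,b)$, and $\lambda\le8nk$. A union bound finishes the proof. ∎

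### 4.2 Spreading Against an Adversary

The next lemma is deterministic.

**Lemma 4.3.** *Let $D_i^0\subseteq\dots\subseteq D_i^k\subseteq[n]$, for $i\in[n]$, satisfy (1) for all rounds and all edges of $G$. Let $I=\{i:i\in D_i^0\}$. Then*
$$\sum_i|D_i^k|\ge\frac{|I|^2}2-\frac{2n^2}{\log n}.$$

*Proof.* Define $(O_t)_{ij}=B_{ij}$ if $i,j\in I$ and $D_j^{t-1}\subseteq D_i^t$, and $(O_t)_{ij}=0$ otherwise. Condition (1) also holds when $i=j$. So for every $S\subseteq I$,
$$\mathbf 1_S^\top O_t\mathbf 1_S\ \ge\ \frac12\mathbf 1_S^\top B\mathbf 1_S\ \ge\ \frac{|S|}2\left(\frac{|S|}n-\sigma\right).\tag{3}$$
When $|S|\ge\gamma n$, the right side is at least $\gamma|S|/4$.

*Step 1: a balanced flow in each round.* Build a network with a left and a right copy of $I$. Join the source to each left vertex, and each right vertex to the sink, with capacity 1. Join left $j$ to right $i$ with capacity $(4/\gamma)(O_t)_{ij}$.

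Given a cut, let $S$ be the set of indices whose left copy is on the source side and whose right copy is on the sink side. The cut has capacity at least
$$|I|-|S|+\frac4\gamma\mathbf 1_S^\top O_t\mathbf 1_S\ \ge\ |I|-\gamma n.$$
By the max-flow min-cut theorem, there is a matrix $A_t$ with $0\le A_t\le(4/\gamma)O_t$ entrywise, with all row and column sums at most 1, and with total mass at least $|I|-\gamma n$.

*Step 2: little mass is lost.* If $0\le v\le\mathbf 1_I$, then $0\le A_tv\le\mathbf 1_I$ and $\|A_tv\|_1\ge\|v\|_1-\gamma n$. Put $A=A_{k-1}\cdots A_1$. The columns of $O_k$ sum to at most 1, so (3) gives
$$\|O_kA\mathbf 1_I\|_1\ \ge\ \|O_k\mathbf 1_I\|_1-(k-1)\gamma n\ \ge\ \frac{|I|^2}{2n}-k\gamma n.\tag{4}$$

*Step 3: each unit of mass spreads out.* If $p\ge0$ and $\|p\|_1\le1$, then $\|A_tp\|_1\le1$ and
$$\|A_tp\|_2\le\frac4\gamma\|Bp\|_2\le\frac4{\gamma\sqrt n}+\theta\|p\|_2,\qquad\text{where }\theta=\frac{4\sigma}\gamma.$$
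Our parameters give $\theta\le1/2$ and $\theta^{k-1}\le n^{-(k-1)/k}\le n^{-1/2}$. Therefore, for $a\in I$ and the unit vector $e_a$, the vector $p_a=Ae_a$ satisfies $\|p_a\|_1\le1$ and $\|p_a\|_2\le9/(\gamma\sqrt n)$.

Let $K_a=\{i:a\in D_i^k\}$. By the definition of the matrices $O_t$, the vector $O_kp_a$ is supported on $K_a$. Hence
$$\|O_kp_a\|_1\le\mathbf 1_{K_a}^\top Bp_a\le\frac{|K_a|}n+\sigma\sqrt n\,\|p_a\|_2\le\frac{|K_a|}n+\frac{9\sigma}\gamma.$$
Summing over $a\in I$ and using (4), we obtain
$$\sum_i|D_i^k|\ge\sum_{a\in I}|K_a|\ge\frac{|I|^2}2-\left(k\gamma+\frac{9\sigma}\gamma\right)n^2.$$
Each term in the parentheses is at most $1/\log n$. ∎

### 4.3 Proof of Theorem 1.3

Let $\mathcal E$ be the event that the outcome is valid and (1) holds for all rounds and edges. Put $c=1-\beta-\delta$ and $\zeta=(8k^2+1)/n$. Lemmas 4.1 and 4.2 give $\mathbb E[\mathbf 1_{\mathcal E}|I|]\ge(c-\zeta)n$. By Jensen's inequality,
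$$\mathbb E[\mathbf 1_{\mathcal E}|I|^2]\ge\max\{c-\zeta,0\}^2n^2\ge(c^2-2\zeta)n^2.$$
Applying Lemma 4.3 on $\mathcal E$ yields
$$\mathbb E\sum_i|D_i^k|\ge\left(\frac{c^2}2-\zeta-\frac2{\log n}\right)n^2.$$

It remains to turn dependencies into changed rows. Row $i$ of $F(X^{a\to1},r)$ is determined by $\Lambda_a$. By the definition of $D_i^k$, the probability that $a\in D_i^k$ and $u_i^k$ equals this row is at most $1/L_k=n^{-6}$. So the stretch $s$ satisfies
$$ns\ \ge\ \sum_a\mathbb E\,d_H\big(F(X,r),F(X^{a\to1},r)\big)\ \ge\ \mathbb E\sum_i|D_i^k|-n^{-4}.$$
For large $n$ we have $\zeta+n^{-6}\le1/\log n$, and the theorem follows. ∎

**Remark 4.4.** The lower bound applies to any algorithm that finds *some* valid output with probability $1-\beta$, whatever its output distribution. It also holds for the stretch averaged over a uniform input and a uniform position.

## 5 The Tradeoff for Pure Seeds

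This section proves Theorem 1.5.

### 5.1 Upper Bound

For a $(0,0)$-NPDO algorithm, Theorem 2.1 couples the executions on neighboring inputs so that the views agree and the outputs are neighbors. Chaining these couplings along a shortest path converts a sample of $\mathsf{Exec}^{\mathsf M}(z)$ into a sample of $\mathsf{Exec}^{\mathsf M}(w)$, for any inputs $z,w$. The conversion keeps the view and changes at most $d_H(z,w)$ rows.

On input $x$, obtain $z$ by randomized response: independently keep each row with probability $e^\epsilon/(e^\epsilon+q-1)$, and otherwise replace it by a uniformly random different value. Sample $(v,y_z)\leftarrow\mathsf{Exec}^{\mathsf M}(z)$ and convert it into $(v,y_w)$ for every $w\in[q]^n$.

The seed is $r=(v,(y_w)_w)$, with $V(r)=v$ and $F(w,r)=y_w$. It is a post-processing of $z$, so it is $(\epsilon,0)$-DP. The realization is exact conditioned on each $z$. For $x\sim x'$, the expected number of changed rows is at most
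$$\mathbb E[d_H(z,x)+d_H(z,x')]\le1+\frac{2n(q-1)}{e^\epsilon+q-1}\le1+2n\tau.$$

### 5.2 Lower Bound

The algorithm places $x_i$ in row $i$. For each pair $i<j$, it also places a uniform $y\in\mathbb F_2^{q\times q}$ in row $i$ and $z=y+e_{(x_i,x_j)}$ in row $j$, where $e_{(x_i,x_j)}$ is a unit vector. It is $(0,0)$-NPDO by the coupling of Lemma 3.2.

Let $X$ be uniform and $r\leftarrow R(X)$. Under pure DP, a seed that is possible for one input is possible for all. So $F(x,r)$ is a valid output for every $x$.

Fix $i<j$, and condition on $r$ and all inputs other than $X_i,X_j$. Let $P$ be the conditional law of the *cell* $(X_i,X_j)\in[q]^2$. An *$i$-line* is a set of $q$ cells with the same $X_i$, and a *$j$-line* is defined likewise. By DP, the masses of two cells on a line differ by a factor of at most $e^\epsilon$.

The map $F$ gives each cell a pair of shares $(y,z)$. At a given cell, let $c_1$ be the probability that $y$ changes when $X_j$ is replaced by a uniformly random different value. Let $c_2$ be the probability that $z$ changes when $X_i$ is so replaced.

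**Lemma 5.1.** $\mathbb E_P[c_1+c_2]\ge\tau/32$.

*Proof.* Regard cells as the edges of the complete bipartite graph on the $2q$ lines. No cycle can have equal $y$ at each of its $i$-lines and equal $z$ at each of its $j$-lines. Otherwise, summing $y+z$ around the cycle would express zero as a sum of distinct unit vectors.

*Case 1: some cell $(a,b)$ has mass greater than $1/32$.* Apply this observation to the cycle $\{a,a'\}\times\{b,b'\}$, and average over $a'\ne a$ and $b'\ne b$. This gives
$$1\le c_1(a,b)+c_2(a,b)+\frac1{q-1}\sum_{a'\ne a}c_1(a',b)+\frac1{q-1}\sum_{b'\ne b}c_2(a,b').$$
Multiply by $\tau/32$. Each coefficient is then at most the mass of its cell, since the cells $(a',b)$ and $(a,b')$ have mass at least $e^{-\epsilon}/32$. The claim follows.

*Case 2: all cells have mass at most $1/32$.* Let $C$ be the set of cells whose $y$ is the strict majority value on their $i$-line and whose $z$ is the strict majority value on their $j$-line. Outside $C$ we have $c_1+c_2\ge1/2$. So it suffices to show $1-P(C)\ge\tau/16$, and we may assume $P(C)\ge1/2$.

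By the observation, $C$ is a forest. Rooting its trees assigns its cells to distinct lines. Hence $P(C)\le\sum_\ell\mu_\ell$, where $\mu_\ell$ is the largest mass on line $\ell$.

Since $|C|<2q$, fewer than 8 lines contain more than $q/2$ cells of $C$. Every other line $\ell$ has mass at least $(q/2)e^{-\epsilon}\mu_\ell$ outside $C$. Each cell lies on two lines, so
$$2(1-P(C))\ge\frac\tau2\left(P(C)-\frac8{32}\right)\ge\frac\tau8.\qquad∎$$

Now replace $X_a$ by a uniformly random different value, and sum the expected number of changed output rows over $a\in[n]$. Row $a$ itself always changes. By Lemma 5.1, each pair $i<j$ contributes at least $\tau/32$ more. Thus the stretch $s$ satisfies $ns\ge n+\binom n2\tau/32$, which proves Theorem 1.5. ∎

## References

[AA88] N. Alon and Y. Azar. Sorting, approximate sorting, and searching in rounds. *SIAM J. Discrete Math.*, 1988.

[AKSS89] M. Ajtai, J. Komlós, W. Steiger, and E. Szemerédi. Almost sorting in one round. *Advances in Computing Research*, 1989.

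[BBC+24] A. Balliu, S. Brandt, X. Coiteux-Roy, et al. Distributed quantum advantage for local problems. arXiv:2411.03240.

[BEH+17] G. Barthe, T. Espitau, J. Hsu, T. Sato, and P.-Y. Strub. ⋆-Liftings for differential privacy. In *ICALP*, 2017.

[CCMS19] T-H. H. Chan, K.-M. Chung, B. Maggs, and E. Shi. Foundations of differentially oblivious algorithms. In *SODA*, 2019.

[CHSH69] J. Clauser, M. Horne, A. Shimony, and R. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*, 1969.

[CX24] T-H. H. Chan and Q. Xue. Symmetric splendor: Unraveling universally closest refinements and Fisher market equilibrium through density-friendly decomposition. arXiv:2406.17964.

[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.

[KN06] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

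[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[KY23] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In *FOCS*, 2023.

[LA19] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

[McS09] F. McSherry. Privacy integrated queries. In *SIGMOD*, 2009.

[PR94] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.*, 1994.

[PRB+14] G. Pütz, D. Rosset, T. J. Barnea, Y.-C. Liang, and N. Gisin. Arbitrarily small amount of measurement independence is sufficient to manifest quantum nonlocality. *Phys. Rev. Lett.*, 2014.

[SBB22] I. Šupić, J.-D. Bancal, and N. Brunner. Quantum nonlocality in presence of strong measurement dependence. arXiv:2209.02337.

[ZSCM23] M. Zhou, E. Shi, T-H. H. Chan, and S. Maimon. A theory of composition for differential obliviousness. In *EUROCRYPT*, 2023.

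[ZZCS24] M. Zhou, M. Zhao, T-H. H. Chan, and E. Shi. Advanced composition theorems for differential obliviousness. In *ITCS*, 2024.

## A Deferred Proof of Theorem 1.4

### A.1 Optimality of the Leading Constant

By Lemma 3.2, the joint law of any set of output rows depends only on the corresponding input rows. So the output can be sampled one row at a time, in any order, with each step using only the inputs and outputs reached so far and one fresh uniform real number.

The seed reveals each input row independently with probability $\delta$. It also contains the $n$ uniform real numbers and an order that lists the revealed rows first and the remaining rows in uniformly random order. This seed is $(0,\delta)$-DP. The map $F$ overwrites its input with the revealed values and then samples in the given order. On the true input, overwriting has no effect, so the realization is exact.

Suppose input row $a$ changes. If it was revealed, the output does not change. Otherwise, only row $a$ and the rows after it can change. The stretch is therefore at most
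$$(1-\delta)\left(1+\frac{(1-\delta)(n-1)}2\right)\le\frac{(1-\delta)^2n}2+1.\qquad∎$$

### A.2 Optimality of the Privacy Threshold

A *star* consists of a center $z\in[q]^n$, a view $v$, and an output $y_w$ for every $w\sim z$, with $y_w\sim y_z$. Given $(z,v,y_z)$, we *complete* a star by drawing each missing $y_w$ independently from $W^{z,w}$ conditioned on $(v,y_z)$. If this condition has probability zero, we set $y_w=y_z$. Define two kinds of random stars:

- $Q_z$ draws $(v,y_z)\leftarrow\mathsf{Exec}^{\mathsf M}(z)$ and completes the star.
- $Q_{z,w}$, for $w\sim z$ with $w\ne z$, draws $(v,y_z,y_w)\leftarrow U^{z,w}$ and completes the star.

These are the same post-processing of $W^{z,w}$ and $U^{z,w}$, respectively. Hence they are $(\epsilon_0,\delta_0)$-close.

On input $x$, with probability $1-\eta$ the seed is drawn from $Q_x$. Otherwise, it is drawn from $Q_{z,x}$ for a uniformly random neighbor $z\ne x$. Set $V(r)=v$, and set $F(w,r)=y_w$ when $w$ belongs to the star; elsewhere $F$ is arbitrary. Both branches reproduce $\mathsf{Exec}^{\mathsf M}(x)$ exactly. In the first branch, any neighbor of $x$ changes at most one output row, so the stretch is at most $1+\eta m$.

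Finally, each input has fewer than $nq$ neighbors other than itself. So for distinct $x\sim x'$ and any set $S$,
$$\Pr[R(x)\in S]\le Q_x(S)+\eta\le e^{\epsilon_0}Q_{x,x'}(S)+\delta_0+\eta\le e^{\epsilon_0}\frac{nq}\eta\Pr[R(x')\in S]+\delta_0+\eta.\qquad∎$$
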